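# Evaluating Worst-Case Dataset Shift via Coupled Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of finding the global worst case of a model's loss when the causal mechanisms of the data change through $d$ parameters of total size at most $\lambda$. Suppose an auditor can set the values of the shifting variables, as one can with a conditional generative model. We show that $(\lambda/\varepsilon)^{O(\lambda^2)}$ evaluations of the loss then determine the worst case to within $\varepsilon$. This holds for every $d$, every causal graph, and any number of Gaussian or bounded exponential family mechanisms. Each evaluation point is an exact draw from the training distribution, and only the dependence between points is designed. The running time is a polynomial of fixed degree in the dimension. Independent training samples are much weaker. With unlimited computation, $d\,e^{(1/2+o(1))\lambda^2}$ of them are necessary and sufficient. Statistical query and low-degree methods need $d^{(1/4-o(1))\lambda^2}$, an exponent that we attain for Gaussian mechanisms. Our main tool reduces every such robustness set, up to a small error, to a single Gaussian mean shift.

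## 1 Introduction

A model can fail when the mechanisms that produced its training data change. Thams, Oberst and Sontag (2022) proposed to look for such failures before deployment. They perturb selected conditional distributions through a parameter $\delta\in\mathbb R^d$ and ask for

$$F^*=\max_{\|\delta\|\le\lambda}F(\delta),\qquad F(\delta)=\mathbb E_\delta[\ell],\tag{1}$$

where $\ell$ is the loss of a fixed model. Their method maximizes a second-order expansion of $F$. The expansion is local, so a low value does not certify that $F^*$ is low. We aim to solve (1) **globally**, to any accuracy, and to find out what this costs.

**Example 1 (Auditing an image classifier).** Binary attributes $W_1,\dots,W_m$ follow a Bayesian network, and a conditional generative model turns them into an image. Each attribute has one log-odds shift for each configuration of its parents. In the experiment of Thams et al., this gives $d=31$. The auditor can generate an image for any choice of attributes, but must pay for each image that is generated and scored.

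There are two obstacles. One is statistical. Reweighting to a single shift takes about $e^{\mathrm{KL}}$ samples (Chatterjee and Diaconis, 2018), where here $\mathrm{KL}\le\lambda^2/2$, and (1) involves exponentially many distinct shifts. The other is computational. The function $F$ can be almost constant outside a narrow cone, which leaves local search with nothing to follow.

We show that the size of both obstacles depends on whether the samples are independent. We make three contributions.

1. We prove that a sample from a shifted causal model can be generated, up to a small error, from one Gaussian observation of $\delta$. The noise level depends on neither $d$ nor the graph (Theorem 1).
2. We use this to estimate $F^*$ from coupled samples whose number does not depend on $d$ (Theorem 2). The exponent $\lambda^2$ in that number cannot be improved (Theorem 3).
3. We give matching bounds for independent samples, both with unlimited computation and for standard classes of efficient algorithms (Theorems 4 and 5).

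The table gives the number of loss evaluations needed to estimate $F^*$ within $1/10$, for large $d$. Here $o(1)$ refers to $\lambda\to\infty$.

| Access | Upper bound | Lower bound |
|---|---|---|
| Coupled samples | $\lambda^{O(\lambda^2)}$, or $e^{O(\lambda^2)}$ for Gaussian mechanisms | $e^{\lambda^2/2}/3$ |
| Independent samples, unlimited time | $d\,e^{(1/2+o(1))\lambda^2}$ | $d\,e^{\lambda^2/2}/10$ |
| Independent samples, polynomial time | $d^{(1/4+o(1))\lambda^2}$ for Gaussian mechanisms | $d^{(1/4-o(1))\lambda^2}$ for statistical queries and low-degree tests |

### 1.1 Related work

**Worst-case evaluation.** Divergence balls and subpopulation shifts lead to convex problems (Duchi and Namkoong, 2021; Subbaswamy et al., 2021). Mean shifts in linear models lead to quadratic ones (Rothenhäusler et al., 2021). Problem (1) has neither structure. Causal simulators have recently been used to test classifiers under chosen shifts (Lafrance et al., 2026; Stammel et al., 2026). We use such a simulator to obtain a guarantee over all shifts in the set.

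**Queries in Gaussian space.** The closest algorithms concern functions of a standard Gaussian vector. De, Mossel and Neeman (2021) estimate correlations with low-dimensional functions from a dimension-free number of queries, using implicit access to gradients of a smoothed function. Diakonikolas et al. (2024) use such gradients to show that queries speed up agnostic learning. We borrow both ideas. Their general bounds are exponential in a power of the inverse accuracy. Our likelihood ratios reach $e^{\lambda^2/2}$, so a direct application would be doubly exponential in $\lambda^2$, and would cover only Gaussian inputs.

**Comparison of experiments.** Hirano and Porter (2023) give asymptotic Gaussian representations of adaptive experiments. Lou, Bresler and Pananjady (2024) give efficient reductions between particular statistical models. Theorem 1 is non-asymptotic and uniform in the dimension and the graph. It uses Gaussian data splitting (Rasines and Young, 2023), whose adaptive form is familiar from differential privacy (Smith and Thakurta, 2022). It also uses the acceptance rule of Barker (1965), whose tolerance of Gaussian noise was exploited by Seita et al. (2017).

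**Hidden directions.** Our computational lower bound follows the moment-matching and duality method of Diakonikolas, Kane and Stewart (2017) and Diakonikolas et al. (2021b). It also uses arguments of Szörényi (2009) and Brennan et al. (2021). The cost $d^{k/2}$ of a signal of order $k$ is known for single-index models (Damian et al., 2024). The matching algorithm combines tensor unfolding (Montanari and Richard, 2014) with dimension reduction (Diakonikolas et al., 2021a; Tikhonov and Vasilyan, 2026). What we add there is that the relevant order for (1) is $k\sim\lambda^2/2$.

## 2 Defining the evaluation problem

**Notation.** We write $G$ for a standard Gaussian vector and $C,c>0$ for absolute constants. Throughout, $\lambda\ge1$ and $0<\varepsilon\le1/10$. An *$\varepsilon$-worst shift* is a $\delta$ with $\|\delta\|\le\lambda$ and $F(\delta)\ge F^*-\varepsilon$. Algorithms must succeed with probability at least $2/3$.

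**Definition 1 (Parametric shift).** The variables $\mathbf V$ are generated one after another. The *shifting variables* $W_1,\dots,W_m$ among them have mechanisms

$$\mathbb P(dw\mid Z_i)=\exp\big(\eta_i(Z_i)^\top T_i(w)-h_i(\eta_i(Z_i))\big)\,\nu_i(dw),$$

where $Z_i$ consists of earlier variables. The distribution $\mathbb P_\delta$ replaces $\eta_i(Z_i)$ by $\eta_i(Z_i)+D_i(Z_i)\delta$, for given matrix-valued functions $D_i$. All other mechanisms are arbitrary, unknown and unchanged. The loss $\ell$ is any function of $\mathbf V$ with values in $[0,1]$.

This is the model of Thams et al. with shift functions that are linear in $\delta$. The dependence of $\eta_i$ and $D_i$ on $Z_i$ is unrestricted, and mechanisms may share parameters.

**Assumption 1.** Each shifting mechanism is of one of two kinds:

- *Gaussian*, meaning that $T_i(w)=w$ and $W_i\mid Z_i\sim\mathcal N(\eta_i(Z_i),I)$;
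- *bounded*, meaning that the range of $T_i$ has Euclidean diameter at most $2$.

Moreover, $\sum_iD_i(Z_i)^\top D_i(Z_i)\preceq I_d$ for every value of $\mathbf V$.

The last condition fixes the scale of $\delta$. Binary variables, and categorical variables with any number of classes, are bounded.

**Example 1 (Continued).** Here $D_i(Z_i)$ selects one coordinate of $\delta$, and different attributes select different coordinates. Assumption 1 therefore holds for every graph.

**Definition 2 (Controlled run).** In a *controlled run*, the system generates $\mathbf V$ once. Whenever a shifting variable $W_i$ is due, the auditor sees $Z_i$ and chooses its value. The other variables follow their own mechanisms, with fresh noise. The auditor then sees the loss.

We assume that the auditor can evaluate $\eta_i,D_i,T_i,h_i$ and sample from each shifting family. Running times count these operations, real arithmetic, and draws from fixed univariate laws. We write $N=d+\sum_i\dim T_i$ for the size of the model.

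## 3 Evaluation with coupled samples

We first remove the causal model from the problem, and then solve the Gaussian problem that remains. All proofs are in Appendix B.

### 3.1 Representing every shift as a Gaussian mean shift

**Theorem 1 (Gaussian representation).** *Under Assumption 1, there are a number $1\le L\le C\sqrt{\log(\lambda/\varepsilon)}$ and a randomized rule $\Psi$ with the following properties. The rule turns any $x\in\mathbb R^d$ into one controlled run, in time $\mathrm{poly}(N,L)$. If $X\sim\mathcal N(L\delta,I_d)$ and $\|\delta\|\le\lambda$, then*

$$\mathrm{TV}\big(\mathrm{Law}(\Psi(X)),\ \mathbb P_\delta\big)\le\varepsilon .$$

*The two laws are equal at $\delta=0$. If all shifting mechanisms are Gaussian, then $L=1$ and the laws are equal for every $\delta$.*

The rule $\Psi$ does not know $\delta$. Let $g(x)\in[0,1]$ be the expected loss of $\Psi(x)$. Then

$$\big|F(\delta)-\mathbb E\,g(L\delta+G)\big|\le\varepsilon\qquad\text{for all }\|\delta\|\le\lambda.\tag{2}$$

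So every loss landscape is close to the Gaussian smoothing of a bounded function, and one controlled run gives a noisy value of that function at any point we choose.

### 3.2 Identifying the global worst case

**Theorem 2 (Dimension-free evaluation).** *Under Assumption 1, $F^*$ can be estimated within $\varepsilon$ from*

$$(\lambda/\varepsilon)^{O(\lambda^2)}$$

*controlled runs, or from $e^{O(\lambda^2)}\varepsilon^{-O(1)}$ runs if all shifting mechanisms are Gaussian. No run depends on the outcome of another, and each has marginal law exactly $\mathbb P$.*

*A further $d\cdot\mathrm{poly}(\lambda/\varepsilon)$ runs yield an $\varepsilon$-worst shift. The algorithm takes time $\mathrm{poly}(N,\log(\lambda/\varepsilon))$ per run, plus $\exp\big(O(\lambda^4\varepsilon^{-2}\log^2(\lambda/\varepsilon))\big)$. All implied constants are absolute.*

The algorithm draws a pool of random points. A short combination of the smoothed gradients of $g$ at these points is nearly optimal. The gradients have $d$ coordinates, but their inner products with a fresh Gaussian vector can be measured by correlated runs, at a cost free of $d$. These inner products are all that reweighting needs.

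**Example 1 (Continued).** The auditor draws a list of attribute vectors, each distributed as in training, and generates one image for each. The losses on these images determine $F^*$ within $\varepsilon$. The length of the list does not grow with the number of attributes.

Our lower bounds use the *Gaussian location model*, in which the only shifting variable is $W\sim\mathcal N(\delta,I_d)$ and the law of $\ell$ given $W$ is unknown.

**Theorem 3 (Lower bound for controlled runs).** *In the Gaussian location model, let $\lambda\ge2$, $\varepsilon=1/10$ and $d\ge d_0(\lambda)$. Estimating $F^*$ requires at least $e^{\lambda^2/2}/3$ controlled runs, and finding an $\varepsilon$-worst shift requires at least $d/8$. Both bounds allow adaptive choices.*

Thams et al. also ask whether training against worst-case shifts is tractable in non-linear causal models. With controlled runs and convex losses, it is.

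**Corollary 1 (Robust training).** *Let $\ell_\vartheta(\mathbf V)\in[0,1]$ be convex and $1$-Lipschitz in a parameter $\vartheta$ in the unit ball, and suppose runs also reveal subgradients. Then $O(\varepsilon^{-2}\log(1/\varepsilon))$ uses of Theorem 2 and $\mathrm{poly}(1/\varepsilon)$ further runs give a parameter whose expected worst-case loss is within $O(\varepsilon)$ of the minimum.*

## 4 Evaluation with independent samples

### 4.1 Counting samples

Let $w_\delta=d\mathbb P_\delta/d\mathbb P$. If computation is free, truncated reweighting (Ionides, 2008) is nearly optimal.

**Theorem 4 (Statistical cost).** *Under Assumption 1,*

$$n=C\,d\,\varepsilon^{-2}\log(\lambda/\varepsilon)\,\exp\Big(\lambda^2/2+\lambda\sqrt{2\log(1/\varepsilon)}\Big)$$

*independent samples from $\mathbb P$ suffice to estimate $F^*$ within $3\varepsilon$ and to find a $5\varepsilon$-worst shift. In the Gaussian location model with $\lambda\ge2$, estimating $F^*$ within $1/10$ requires at least $d\,e^{\lambda^2/2}/10$ samples.*

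The samples used to estimate $F^*$ in Theorems 2 and 4 have the same marginal law. The factor $d$ is therefore due to their independence.

### 4.2 Accounting for computation

A *statistical query* (Kearns, 1998) consists here of a shift $\|\delta\|\le\lambda$ and a function $q(\mathbf V)\in[-1,1]$. The answer is any number within $\tau$ of $\mathbb E_\delta[q]$, so $\tau^{-2}$ plays the role of the sample size. Since $\delta$ may be chosen adaptively, this also models local search that collects fresh data at each iterate.

**Theorem 5 (Computational cost).** *Fix $\varepsilon=1/10$ and $\alpha\in(0,1/4)$. Let $\lambda\ge\lambda_0(\alpha)$ and $d\ge d_0(\lambda,\alpha)$, and put $n_\pm=d^{(1/4\pm\alpha)\lambda^2}$.*

*(a) In the Gaussian location model, estimating $F^*$ or finding an $\varepsilon$-worst shift requires at least $\exp(d^\alpha)$ statistical queries of tolerance $n_-^{-1/2}$.*

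*(b) That model has a null instance with $F^*=1/2$ and a random instance with $F^*\ge0.95$ that low-degree tests cannot separate. Precisely, consider any statistic of $n\le n_-$ samples that is a sum of square-integrable functions of at most $d^\alpha$ samples each. Its two means differ by $o(1)$ times its null standard deviation, as $d\to\infty$.*

*(c) Under Assumption 1, if all shifting mechanisms are Gaussian, both tasks can be solved from $n_+$ independent samples in time $\mathrm{poly}(n_+,N)$.*

In terms of $\mathrm{KL}=\lambda^2/2$, evaluating one shift takes about $e^{\mathrm{KL}}$ samples, while these efficient methods need about $(\sqrt d)^{\mathrm{KL}}$ to find the worst one.

There is also evidence against all efficient algorithms, in the binary setting of Example 1. A *noisy $k$-sparse parity* labels a uniform $W\in\{0,1\}^d$ by the parity of $k$ unknown coordinates, flipped with probability $1/10$.

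**Proposition 1.** *Consider $d$ independent fair binary attributes and $\lambda=\sqrt k\log(16k)$. Any algorithm that estimates $F^*$ within $1/10$ from independent samples distinguishes noisy $k$-sparse parities from independent fair labels.*

The known algorithms for this problem take time $d^{\Omega(k)}$ (see Valiant, 2015), whereas the degree in Theorem 2 does not depend on $\lambda$.

## 5 Conclusion

The global worst case over a parametric robustness set can be estimated from a dimension-free number of training-distributed samples, provided that the auditor can couple them. With independent samples, the statistical cost is linear in $d$, and the cost of standard efficient methods has an exponent that grows as $\lambda^2/4$.

Several limitations remain. The constants are large, and we have not tested the algorithm empirically. The shifting mechanisms must be known, and Assumption 1 excludes Poisson mechanisms and shifts in a Gaussian variance. The lower bounds of Theorem 5 concern restricted classes of algorithms. For bounded mechanisms, we do not know whether the factor $\log(\lambda/\varepsilon)$ in the exponent of the number of runs is needed.

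# Appendix

Appendix A states the standard facts that we use. Appendix B proves the results in the order in which they appear.

## A Standard facts

**(F1)** Let $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Then $H$ is a metric, $H^2\le\mathrm{TV}\le\sqrt2H$, and $H^2\le\mathrm{KL}\le\chi^2$.

**(F2)** (Andrews and Mallows, 1974.) Let $\kappa$ have the Kolmogorov distribution,
$$\Pr(\kappa\le x)=\frac{\sqrt{2\pi}}x\sum_{j\ge1}e^{-(2j-1)^2\pi^2/(8x^2)},$$
and put $\omega=(2\kappa)^{-2}$. For an independent $G_1\sim\mathcal N(0,1)$, the variable $G_1/\sqrt\omega$ has distribution function $\sigma(t)=1/(1+e^{-t})$. The series gives $\Pr(\omega>t)=O(\sqrt t\,e^{-\pi^2t/2})$, so $\mathbb Ee^\omega<\infty$.

**(F3)** (O'Donnell, 2014, Chapter 11.) A function $f\in L^2(\mathcal N(0,I))$ has an orthogonal Hermite decomposition $\sum_jf_j$ by degree, with
$$f_1(x)=\langle\mathbb E[f(G)G],x\rangle,\qquad \mathbb Ef\big(\rho x+\sqrt{1-\rho^2}\,G\big)=\sum_j\rho^jf_j(x).$$
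For $b:\mathbb R\to\mathbb R$ and a unit vector $v$, put $b_v(x)=b(\langle v,x\rangle)$. If $b$ is orthogonal to all polynomials of degree at most $k$, then $|\langle b_v,b_{v'}\rangle|\le|\langle v,v'\rangle|^{k+1}\|b\|_2^2$. Polynomials of degree $j$ satisfy $\|f\|_q\le q^{j/2}\|f\|_2$ for $q\ge2$.

**(F4)** For $v$ uniform on the unit sphere and $t\ge0$, $\Pr(v_1>t)\le e^{-dt^2/2}$ (Ball, 1997). Also $\mathbb E|\sqrt d\,v_1|^q\le\mathbb E|G_1|^q\le q^{q/2}$ for $q\ge2$.

**(F5)** The median of means estimates a mean within $a$, with probability $1-\beta$, from $O((1+\mathrm{Var}/a^2)\log(1/\beta))$ samples.

**(F6)** (Tropp, 2016.) Let $Y_i$ be independent centered $d_1\times d_2$ matrices, and put $\Lambda=C\log(d_1+d_2)$. In operator norm,
$$\mathbb E\Big\|\sum_iY_i\Big\|\le\Big(\Lambda\max\Big\{\Big\|\sum_i\mathbb EY_iY_i^\top\Big\|,\Big\|\sum_i\mathbb EY_i^\top Y_i\Big\|\Big\}\Big)^{1/2}+\Lambda\big(\mathbb E\max_i\|Y_i\|^2\big)^{1/2}.$$

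## B Proofs

### B.1 Proof of Theorem 1

A *measurement* of an unknown vector $s$ with matrix $A$ is a draw from $\mathcal N(As,I)$. Its *cost* is the matrix $A^\top A$. We first split one Gaussian observation into many measurements. We then simulate each mechanism from measurements of bounded cost.

**Lemma 1.** *Suppose a randomized procedure adaptively requests finitely many measurements of $\theta$, with total cost always at most $I$. Given only $X\sim\mathcal N(\theta,I)$, one can answer the requests with the correct joint law.*

*Proof.* We maintain the unused budget $J$ and a hidden vector $\xi$ whose law, given everything the procedure has seen, is $\mathcal N(J\theta,J)$. Initially $J=I$ and $\xi=X$.

A request $B$ satisfies $B^\top B\preceq J$. With $J^+$ the pseudoinverse, this gives $BJ^+J=B$ and $BJ^+B^\top\preceq I$. Draw an independent $\zeta\sim\mathcal N(0,I-BJ^+B^\top)$ and set
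$$Y=BJ^+\xi+\zeta,\qquad \xi'=\xi-B^\top Y,\qquad J'=J-B^\top B.$$
Given the past, $(Y,\xi')$ is jointly Gaussian, with $Y\sim\mathcal N(B\theta,I)$ and $\mathrm{Cov}(\xi,Y)=B^\top$. Hence $\mathrm{Cov}(\xi',Y)=0$ and $\xi'\sim\mathcal N(J'\theta,J')$. Answering $Y$ therefore preserves the invariant. Steps that use only the past and fresh randomness also preserve it. ∎

The number of mechanisms is unbounded, so the error for each one must be proportional to its share of $\|\delta\|^2$. The next lemma provides this.

**Lemma 2.** *Let $P_s(dw)\propto e^{\langle s,T(w)\rangle}P_0(dw)$, where the range of $T$ has diameter at most $2$. For every integer $R\ge1$, there is a procedure that makes at most $R+1$ measurements of $s$, of total cost at most $CR\cdot I$, and whose output law $Q_s$ satisfies*
$$H^2(Q_s,P_s)\le Ce^{-cR}\|s\|^2\qquad\text{for all }s.$$

*Proof.* We begin with an ideal procedure whose cost is unbounded.

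1. Measure $s$ with matrix $\sqrt R\,I$ and rescale, to obtain $y\sim\mathcal N(s,I/R)$.
2. Draw a state $w\sim P_0$, and independent $\omega_1,\dots,\omega_R$ as in (F2).
3. For $t=1,\dots,R$, propose $w'\sim P_y$ and put $b_t=T(w')-T(w)$. Measure $Y_t\sim\mathcal N(\sqrt{\omega_t}\langle b_t,s\rangle,1)$. If $Y_t>\sqrt{\omega_t}\langle b_t,y\rangle$, replace $w$ by $w'$.
4. Output $w$.

Let $Q_s^\circ$ be the output law. By (F2), a proposal is accepted with probability
$$\sigma(\langle b_t,s-y\rangle)=\frac{u(w')}{u(w)+u(w')},\qquad u=\frac{dP_s}{dP_y}.$$
The measure $P_s(dw)P_y(dw')\,u(w')/(u(w)+u(w'))$ is symmetric. So, given $y$, the states form a Markov chain whose kernel $K_y$ is reversible with respect to $P_s$.

*Mixing.* Put $\xi(w)=\langle y-s,\,T(w)-\mathbb E_{P_s}T\rangle$, and call $w$ bad if $|\xi(w)|>1$. For fixed $w$, $\xi(w)$ is a centered Gaussian of variance at most $4/R$. A point chosen independently of $y$ is thus bad with probability at most $2e^{-R/8}$. Jensen's inequality gives $dP_y/dP_s=e^{\xi}/\mathbb E_{P_s}e^{\xi}\le e^{\xi}$. By Cauchy–Schwarz, a proposal is therefore bad with probability at most
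$$\sup_w\mathbb E_y\big[e^{\xi(w)}\mathbf 1\{|\xi(w)|>1\}\big]\le Ce^{-R/16}.$$

Run the chain from a fixed $w$ and from a draw of $P_s$. Use the same proposals, and the same uniform variables to decide acceptance. If neither starting point nor any proposal is bad, all acceptance probabilities are at least $\sigma(-2)$. The chains then merge as soon as one uniform falls below $\sigma(-2)$. Hence
$$\beta:=\sup_w\mathbb E_y\,\mathrm{TV}\big(K_y^R(w,\cdot),P_s\big)\le CRe^{-R/16}+(1-\sigma(-2))^R\le Ce^{-cR}.$$

*Error of the ideal procedure.* If $\|s\|\ge1$, then $H^2(Q_s^\circ,P_s)\le\beta\le\beta\|s\|^2$.

If $\|s\|<1$, let $f=dP_0/dP_s-1$. Then $\mathbb E_{P_s}f=0$ and $|f|\le e^{2\|s\|}-1\le7\|s\|$. By reversibility,
$$\Big|\frac{dQ_s^\circ}{dP_s}-1\Big|=\big|\mathbb E_yK_y^Rf\big|\le14\beta\|s\|.$$
So $H^2(Q_s^\circ,P_s)\le196\beta^2\|s\|^2$.

*Capping the cost.* Let $\Omega=\sum_t\omega_t$. Since $\Omega\mathbf 1\{\Omega>a\}\le2e^{\Omega-a/2}$, (F2) gives a constant $C_1$ with $\mathbb E[\Omega\mathbf 1\{\Omega>C_1R\}]\le e^{-R}$.

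The actual procedure follows the ideal one, except that when $\Omega>C_1R$ it replaces every $Y_t$ by pure $\mathcal N(0,1)$ noise. Its cost is at most $(1+4C_1)R\cdot I$. By the chain rule, the KL divergence between the two transcripts is at most
$$\mathbb E\Big[\mathbf 1\{\Omega>C_1R\}\sum_t\tfrac12\omega_t\langle b_t,s\rangle^2\Big]\le2e^{-R}\|s\|^2.$$
Data processing and the triangle inequality for $H$ complete the proof. ∎

*Proof of Theorem 1.* Put $\gamma=\varepsilon^2/(2\lambda^2)$. Choose $R=O(\log(\lambda/\varepsilon))$ so that the error in Lemma 2 is at most $\gamma\|s\|^2$. Let $L^2I$ be the bound on the cost.

When $W_i$ is due, the unknown shift is $s_i=D_i(Z_i)\delta$. For a bounded mechanism, set $W_i$ by Lemma 2. For a Gaussian one, measure $s_i$ with matrix $I$ and add $\eta_i(Z_i)$, which is exact. If there are only Gaussian mechanisms, we may thus take $L=1$.

A measurement of $s_i$ with matrix $A$ is a measurement of $\theta=L\delta$ with matrix $AD_i/L$. The total cost for $\theta$ is at most $\sum_iD_i^\top D_i\preceq I$. Let $\Psi(x)$ answer all these measurements by the construction of Lemma 1, started at $\xi=x$.

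Suppose $X\sim\mathcal N(L\delta,I)$. Given the past, the law of $W_i$ has affinity $1-H^2\ge1-\gamma\|s_i\|^2$ with its law under $\mathbb P_\delta$. The other conditionals agree, and $\sum_i\|s_i\|^2\le\lambda^2$ always.

Consider a history over which the terms $\|s_i\|^2$ sum to $a$. We claim that the two laws of the remaining variables have affinity at least $1-\gamma(\lambda^2-a)$. This follows by backward induction from
$$(1-\gamma\|s_i\|^2)\big(1-\gamma(\lambda^2-a-\|s_i\|^2)\big)\ge1-\gamma(\lambda^2-a).$$
So the joint laws have $H^2\le\gamma\lambda^2$, and $\mathrm{TV}\le\varepsilon$ by (F1). At $\delta=0$, every conditional is exact. ∎

### B.2 Proof of Theorem 2

Let $r=L\lambda$ and $\bar g(\theta)=\mathbb Eg(\theta+G)$. By (2), it suffices to maximize $\bar g$ over $\|\theta\|\le r$ with error $O(\varepsilon)$, and then rescale $\varepsilon$. Let $\theta^*$ be a maximizer. A *call* at $x$ is a fresh run of $\Psi(x)$. It returns a number in $[0,1]$ with mean $g(x)$.

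Define
$$g_z(x)=g\big((z+x)/\sqrt2\big),\qquad a(z)=\mathbb E[g_z(G)G].$$
A $[0,1]$-valued variable has variance at most $1/4$, so (F3) gives $\|a(z)\|\le1/2$ and $\|\nabla\bar g\|\le1/2$. For $Z\sim\mathcal N(\sqrt2\theta,I)$ we have $\bar g(\theta+t)=\mathbb Eg_Z(G+\sqrt2t)$. Differentiating the Gaussian density gives
$$\nabla\bar g(\theta)=\sqrt2\;\mathbb E_{Z\sim\mathcal N(\sqrt2\theta,I)}[a(Z)].\tag{3}$$

**Step 1: A list of candidates.** Put $S=\lceil2r^2/\varepsilon^2\rceil$ and $p=(\varepsilon/(5r))^2e^{-2r^2}$. Draw $S$ batches, each of $\lceil\log(100S)/p\rceil$ standard Gaussian points. Call their union the *pool*, and let $n_0$ be its size. A *candidate* is a formal sum
$$u=\sum_{t=1}^Sc_t\,a(z_t),\qquad z_t\text{ in batch }t,\quad c_t\in\{0,\varepsilon/S,2\varepsilon/S,\dots,\varepsilon\}.$$
The set $\mathcal U$ of candidates has size at most $(n_0(S+1))^S$. We claim that, with probability at least $0.99$, some candidate satisfies
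$$\|u\|\le r+\varepsilon/2,\qquad\bar g(u)\ge\bar g(\theta^*)-2\varepsilon.\tag{4}$$

Suppose that $\|u\|\le r$ and $\bar g(u)<\bar g(\theta^*)-\varepsilon$. By (3), some $\theta$ on the segment from $u$ to $\theta^*$ has
$$\mathbb E_{Z\sim\mathcal N(\sqrt2\theta,I)}\langle a(Z),\theta^*-u\rangle>\varepsilon/\sqrt2.$$
The integrand is at most $r$, so it is at least $\varepsilon/2$ with probability at least $\varepsilon/(5r)$. The likelihood ratio of $\mathcal N(\sqrt2\theta,I)$ to $\mathcal N(0,I)$ has second moment at most $e^{2r^2}$. By Cauchy–Schwarz, the same event has probability at least $p$ under $\mathcal N(0,I)$.

A fresh batch therefore contains a point $z$ in this event, except with probability $1/(100S)$. For that point,
$$\|u+\varepsilon a(z)-\theta^*\|^2\le\|u-\theta^*\|^2-\varepsilon^2+\varepsilon^2/4.$$
Projecting onto the ball does not increase this distance, and only multiplies the vector by a scalar in $[0,1]$.

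Start at $u=0$ and repeat, using one batch per step. Within $S$ steps we reach a point of the ball with $\bar g(u)\ge\bar g(\theta^*)-\varepsilon$ and with coefficients in $[0,\varepsilon]$. Rounding the coefficients moves it by at most $\varepsilon/2$, which proves (4). From now on we condition on the pool.

**Step 2: Measuring inner products.** Put $M=e^{8r^2}/\varepsilon$, $\rho=\varepsilon/(4rMS)$ and $n_1=\lceil\rho^{-4}\rceil$.

To make one *record*, draw $X\sim\mathcal N(0,I)$ and let $Y$ be the result of a call at $X$. Then do the following for each pool point $z$, using a fresh $G$ in every call.

- Average $n_1$ calls at $(z+\rho X+\sqrt{1-\rho^2}\,G)/\sqrt2$.
- Subtract the average of $n_1$ calls at $(z+G)/\sqrt2$.
- Divide by $\rho$, and call the result $A_z$.

By (F3),
$$\mathbb E[A_z\mid X]=\langle a(z),X\rangle+\sum_{j\ge2}\rho^{j-1}(g_z)_j(X).$$
The last sum has second moment at most $\rho^2/4$. The conditional variance of $A_z$ is at most $1/(2\rho^2n_1)\le\rho^2/2$. Hence $\|A_z-\langle a(z),X\rangle\|_2\le\rho$. For a candidate $u$, the statistic $A_u=\sum_tc_tA_{z_t}$ therefore satisfies
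$$\|A_u-\langle u,X\rangle\|_2\le S\rho=\frac{\varepsilon}{4rM}.\tag{5}$$

**Step 3: Scoring the candidates.** By (5), the mean of $\sqrt{\pi/2}\,|A_u|$ is within $\varepsilon/(2r)$ of $\|u\|$. Its variance is $O(S^2)$.

Next, $\mathbb E[Ye^{\langle u,X\rangle}]=e^{\|u\|^2/2}\bar g(u)$. If $\|u\|\le2r$, truncating the exponential at $M$ changes this mean by at most $\mathbb Ee^{2\langle u,X\rangle}/M\le\varepsilon$. The map $t\mapsto\min(e^t,M)$ is $M$-Lipschitz, so (5) gives
$$\big|\mathbb E[Y\min(e^{A_u},M)]-e^{\|u\|^2/2}\bar g(u)\big|\le2\varepsilon.$$

Take $O((S^2r^2+M^2)\varepsilon^{-2}\log|\mathcal U|)$ independent records. By (F5) and a union bound, with probability $0.99$ we obtain estimates such that
$$|\hat\nu_u-\|u\||\le\varepsilon/r\ \text{ for all }u,\qquad|\hat m_u-e^{\|u\|^2/2}\bar g(u)|\le3\varepsilon\ \text{ whenever }\|u\|\le2r.$$

Keep the candidates with $\hat\nu_u\le r+2\varepsilon$. The candidate in (4) is kept. Every kept candidate has $\|u\|\le r+3\varepsilon\le2r$, and so $\bar g(u)\le\bar g(\theta^*)+3\varepsilon/2$. Its *score* $e^{-\hat\nu_u^2/2}\hat m_u$ differs from $\bar g(u)$ by at most $3\varepsilon+e^{2\varepsilon}-1\le6\varepsilon$. The largest score is therefore $\bar g(\theta^*)\pm O(\varepsilon)$, and we output it.

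Each record uses $1+2n_0n_1$ calls, so the total is $e^{O(r^2)}\varepsilon^{-O(1)}$. Scoring takes time $\exp(O(r^2\varepsilon^{-2}(r^2+\log(1/\varepsilon))))$. Substituting $r=L\lambda$ gives the stated bounds.

All call points are chosen before any run takes place, and each is marginally $\mathcal N(0,I)$. By Theorem 1, each run has marginal law $\mathbb P$.

**Step 4: Recovering the shift.** The candidate $u$ with the largest score has $\bar g(u)\ge\bar g(\theta^*)-O(\varepsilon)$. Estimate each of its $S$ vectors $a(z_t)$ by averaging $G$ times the result of a call at $(z_t+G)/\sqrt2$, over $10^4S^2d$ fresh draws. Each estimate has root mean squared error at most $1/(100S)$. By Markov's inequality, we recover $u$ within $\varepsilon$ with probability $0.99$.

Project the result onto the ball of radius $r$ and divide by $L$. Since $\bar g$ is Lipschitz, this is an $O(\varepsilon)$-worst shift. ∎

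### B.3 Proof of Theorem 3

Let $v$ be uniform on the sphere and let $\ell=\mathbf 1\{\langle v,W\rangle>\lambda\|W\|/\sqrt d\}$. As $d\to\infty$, we have $F(\delta)-\Phi(\langle v,\delta\rangle-\lambda)\to0$ uniformly on the ball, where $\Phi$ is the normal distribution function. So $F^*\to1/2$, and an estimator must distinguish this loss from $\ell=0$.

By (F4), any fixed value of $W$ has loss $1$ with probability at most $e^{-\lambda^2/2}$ over $v$. An algorithm with $n$ runs thus behaves as it does for $\ell=0$, except with probability $ne^{-\lambda^2/2}$. This probability must be at least $1/3$.

For large $d$, an $\varepsilon$-worst shift must have $\langle v,\delta\rangle>\lambda/2$. By (F4), a fixed $\delta$ achieves this with probability at most $e^{-d/8}$. Each run returns one bit, so for a fixed random seed there are at most $2^n$ outputs. Hence $2^ne^{-d/8}\ge2/3$, which gives $n\ge d/8$ for large $d$. ∎

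### B.4 Proof of Corollary 1

Let $F_\vartheta(\delta)=\mathbb E_\delta\ell_\vartheta$. At the iterate $\vartheta_t$, apply Theorem 2 $O(\log(1/\varepsilon))$ times, and compare the resulting shifts by sampling from them directly. This gives a shift $\delta_t$ whose expected suboptimality is $O(\varepsilon)$. Take a projected subgradient step on one fresh draw from $\mathbb P_{\delta_t}$.

Let $\vartheta^*$ minimize the worst-case loss. After $n=\lceil\varepsilon^{-2}\rceil$ steps, the $O(\sqrt n)$ regret bound of Zinkevich (2003) gives
$$\frac1n\sum_t\mathbb EF_{\vartheta_t}(\delta_t)\le\frac1n\sum_t\mathbb EF_{\vartheta^*}(\delta_t)+O(\varepsilon)\le\max_{\|\delta\|\le\lambda}F_{\vartheta^*}(\delta)+O(\varepsilon).$$
The worst-case loss is convex in $\vartheta$, so the average iterate has the stated guarantee. ∎

### B.5 Proof of Theorem 4

**Upper bound.** Assumption 1 gives $\nabla^2h_i\preceq I$. For $t\ge0$, Taylor's theorem then gives
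$$h_i(\eta+ts)-(1+t)h_i(\eta)+t\,h_i(\eta-s)\le t(1+t)\|s\|^2/2.$$
The left side is the log of the $t$-th moment, under parameter $\eta$, of the likelihood ratio of $\eta$ to $\eta-s$. Conditioning successively and using $\sum_iD_i^\top D_i\preceq I$, we get
$$\mathbb E_\delta\big[(d\mathbb P_\delta/d\mathbb P_{\delta'})^t\big]\le e^{t(1+t)\|\delta-\delta'\|^2/2}.$$

This has two consequences. Letting $t\to0$ and using Pinsker's inequality shows that $F$ is $1/2$-Lipschitz. Chernoff's bound shows that, on the ball, $\mathbb P_\delta(w_\delta>M)\le\varepsilon$ for $M=\exp(\lambda^2/2+\lambda\sqrt{2\log(1/\varepsilon)})$.

So $\ell\min(w_\delta,M)$ has mean within $\varepsilon$ of $F(\delta)$. It lies in $[0,M]$ and has variance at most $M$. By Bernstein's inequality, its sample average is within $\varepsilon$ of its mean, except with probability $2e^{-cn\varepsilon^2/M}$. Take a union bound over an $\varepsilon$-net of the ball, of size at most $(3\lambda/\varepsilon)^d$, and maximize over the net.

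**Lower bound.** For $b:\mathbb R\to[-1,1]$ and a unit vector $v$, consider the instance
$$\ell\mid W\sim\mathrm{Bernoulli}\big((1+b_v(W))/2\big).\tag{6}$$
The null instance has $b=0$ and $F^*=1/2$. The likelihood ratio of one sample to the null is $1+(2\ell-1)b_v(W)$.

Take $b(t)=\mathbf 1\{|t|>\lambda\}-p$, where $p=2\Phi(-\lambda)\le\min(e^{-\lambda^2/2},0.05)$. Then $F(\lambda v)>0.72$, so an estimator must distinguish (6) from the null.

The function $b$ is even and centered, and $\|b\|_2^2\le p$. Let $v,v'$ be independent and uniform. By (F3) and (F4), the $\chi^2$ divergence of the mixture over $v$ from the null satisfies
$$1+\chi^2=\mathbb E\big(1+\langle b_v,b_{v'}\rangle\big)^n\le\mathbb Ee^{np\langle v,v'\rangle^2}\le(1-2np/d)^{-1/2}$$
when $2np<d$. If $n\le d/(10p)$, the total variation distance is at most $\frac12\sqrt{\chi^2}<1/3$, and no test succeeds. ∎

### B.6 Proof of Theorem 5

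Let $\varphi$ be the standard normal density. The next lemma locates the degree at which polynomials begin to represent a shift of size $\lambda$. Its second part is a restricted-range inequality of the kind studied by Mhaskar and Saff (1984).

**Lemma 3.** *Fix $\alpha\in(0,1/4)$ and let $\lambda\to\infty$.*

*(i) For $k=\lceil(1/2+\alpha)\lambda^2\rceil$, there are explicit polynomials $p_r$ of degree at most $k$, with coefficients smooth in $r$, such that $\sup_{0\le r\le\lambda}\int|\varphi(t-r)-p_r(t)\varphi(t)|\,dt\to0$.*

*(ii) For $k=\lfloor(1/2-\alpha)\lambda^2\rfloor$, we have $\inf_{\deg p\le k}\int|\varphi(t-\lambda)-p(t)\varphi(t)|\,dt\to1$.*

*Proof.* Let $\psi_j$ be the Hermite functions. They are orthonormal in $L^2(dt)$, and $\psi_0,\dots,\psi_k$ span $\{p\varphi:\deg p\le k\}$. We use the classical facts $|\psi_j|\le1$ and $t^2\psi_j-\psi_j''=(2j+1)\psi_j$, together with the generating function and Mehler's formula:
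$$\varphi(t-r)=c_0\sum_je^{-r^2/4}\frac{(r/\sqrt2)^j}{\sqrt{j!}}\psi_j(t),\qquad\sum_je^{-2uj}\psi_j(t)^2=\frac{e^{-t^2\tanh u}}{\sqrt{\pi(1-e^{-4u})}}.$$
Here $c_0=(2\sqrt\pi)^{-1/2}$ and $u>0$.

(i) Let $p_r\varphi$ be the first series truncated at degree $k$, and let $f$ be the remainder. The squared coefficients are $c_0^2$ times the probabilities of a variable $J\sim\mathrm{Poisson}(r^2/2)$. By Cauchy–Schwarz and the differential equation,
$$\|f\|_1^2\le\pi\int(1+t^2)f^2\le\pi\int\big((1+t^2)f^2+f'^2\big)=\pi c_0^2\,\mathbb E\big[(2J+2)\mathbf 1\{J>k\}\big].$$
This increases with $r$. At $r=\lambda$ it tends to zero by the Poisson tail bound.

(ii) The choice $p=0$ gives distance $1$. Let $f=p\varphi$. If $\|f\|_1>2$, the distance exceeds $1$, so assume $\|f\|_1\le2$. From $\|f\|_2^2\le\|f\|_1\|f\|_\infty\le2\sqrt{k+1}\,\|f\|_2$ we get $\|f\|_2\le2\sqrt{k+1}$. Mehler's formula then gives
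$$f(t)^2\le4(k+1)\sum_{j\le k}\psi_j(t)^2\le C_u(k+1)\,e^{2uk-t^2\tanh u}.$$
Fix $u$ so small that $(1-\alpha)\tanh u>(1-2\alpha)u$. The integral of $|f|$ over $t\ge\lambda\sqrt{1-\alpha}$ then tends to $0$, uniformly in $p$. The integral of $\varphi(t-\lambda)$ over the same set tends to $1$. ∎

**The hard instances.** Let $k=\lfloor(1/2-\alpha)\lambda^2\rfloor$. By Lemma 3(ii) and $L^1$–$L^\infty$ duality, for large $\lambda$ there is a function $b:\mathbb R\to[-1,1]$ with
$$\int b\,p\,\varphi=0\ \text{ whenever }\deg p\le k,\qquad\int b(t)\varphi(t-\lambda)\,dt\ge0.9.$$
The instances (6) then have $F^*\ge0.95$. By (F3), $|\langle b_v,b_{v'}\rangle|\le|\langle v,v'\rangle|^{k+1}$.

**Part (a).** Put $\mu=d^{\alpha-1/2}$ and $\tau=n_-^{-1/2}$. By (F4) and a union bound, there is a set $\mathcal V$ of $\lfloor\exp(d^{2\alpha}/4)\rfloor$ unit vectors whose pairwise inner products are at most $\mu$ in absolute value.

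The mean of a query $(\delta,q)$ under instance $v$ differs from its null mean by $\langle f,b_v\rangle$, where
$$f(x)=\tfrac12w_\delta(x)\big(q(x,1)-q(x,0)\big),\qquad\|f\|_2^2\le e^{\lambda^2}.$$
Suppose that $J$ vectors in $\mathcal V$ have $|\langle f,b_v\rangle|>\tau$. Summing these $b_v$ with the appropriate signs and applying Cauchy–Schwarz gives
$$J^2\tau^2\le e^{\lambda^2}(J+J^2\mu^{k+1}).$$
Since $\mu^{k+1}\le d^{-(1/2-\alpha)^2\lambda^2}=\tau^2d^{-\alpha^2\lambda^2}$, we get $J\le2e^{\lambda^2}n_-$ for large $d$.

Fix the seed of an algorithm that makes at most $\exp(d^\alpha)$ queries, and answer each query with its null mean. If the algorithm outputs a shift $\hat\delta$, count $(\hat\delta,\ell)$ as one more query. For all but an $o(1)$ fraction of $v\in\mathcal V$, all these answers are valid for instance $v$. For such $v$, the output is the same as under the null, and $F(\hat\delta)\le1/2+\tau$. Averaging over the seed shows that neither task is solved with probability $2/3$ on every instance.

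**Part (b).** Let $v$ be uniform. The likelihood ratio of $n$ samples to the null is $\sum_{I\subseteq[n]}\mathcal L_I$, where
$$\mathcal L_I=\mathbb E_v\prod_{j\in I}(2\ell^{(j)}-1)\,b_v(W^{(j)}).$$
Under the null, the signs $2\ell^{(j)}-1$ are independent and fair. So the $\mathcal L_I$ are orthogonal, and $\mathcal L_I$ is orthogonal to every function that omits a sample in $I$. By Cauchy–Schwarz and (F4), the squared difference of means, divided by the null variance, is at most
$$\sum_{1\le|I|\le d^\alpha}\|\mathcal L_I\|_2^2\le\sum_{1\le j\le d^\alpha}n^j\,\mathbb E|\langle v,v'\rangle|^{j(k+1)}\le\sum_{j\ge1}\Big(n\big((k+1)d^{\alpha-1}\big)^{(k+1)/2}\Big)^j.$$
This tends to zero, because $(1-\alpha)(1/2-\alpha)/2>1/4-\alpha$.

**Part (c).** From each training sample, form
$$X=\sum_iD_i^\top(W_i-\eta_i)+\Big(I-\sum_iD_i^\top D_i\Big)^{1/2}G.$$
Then $\mathbb E[e^{\langle\delta,X\rangle-\|\delta\|^2/2}\mid\mathbf V]=w_\delta(\mathbf V)$ for all $\delta\in\mathbb R^d$. Taking expectations shows that $X\sim\mathcal N(0,I)$ and that $F(\delta)=\mathbb E[\ell\,e^{\langle\delta,X\rangle-\|\delta\|^2/2}]$.

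Let $k=\lceil(1/2+\alpha)\lambda^2\rceil$. Let $\mathsf h_j$ be the orthonormal Hermite polynomials for $\mathcal N(0,1)$. Let $\mathbf H_j(x)$ be the symmetric tensors with $\langle\mathbf H_j(x),v^{\otimes j}\rangle=\mathsf h_j(\langle v,x\rangle)$ for unit $v$. They satisfy
$$\mathbb E\langle\mathbf H_j(X),B\rangle^2\le\|B\|_F^2\quad\text{for every tensor }B.\tag{7}$$
Hence $A_j=\mathbb E[\ell\,\mathbf H_j(X)]$ has $\|A_j\|_F\le1$. Write $p_r=\sum_{j\le k}c_j(r)\mathsf h_j$. For large $\lambda$, Lemma 3(i) gives, for all unit $v$ and $0\le r\le\lambda$,
$$\Big|F(rv)-\sum_{j\le k}c_j(r)\langle A_j,v^{\otimes j}\rangle\Big|\le0.01.\tag{8}$$

View $A_j$ as a $d^{\lfloor j/2\rfloor}\times d^{\lceil j/2\rceil}$ matrix. Let $\hat A_j$ be its empirical version from $n=\lceil d^{k/2+1}\rceil$ samples, and note that $n\le n_+$ for large $\lambda$. By (7), applied column by column and row by row, both second-moment matrices of a summand have norm at most $d^{\lceil j/2\rceil}$. By (F3) with $q$ of order $\log n$, the largest squared norm of a summand has expectation at most $(C\log n)^jd^j$. So (F6) gives $\mathbb E\|\hat A_j-A_j\|_{\mathrm{op}}\to0$ as $d\to\infty$.

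Fix a small $\zeta>0$ that depends only on $\lambda$ and $\alpha$. With high probability, all these errors are at most $\zeta$. Delete the singular values of $\hat A_j$ below $2\zeta$, and call the result $\tilde A_j$. Then $\|\tilde A_j-A_j\|_{\mathrm{op}}\le3\zeta$. By Weyl's inequality, each retained singular value is at most twice the corresponding one of $A_j$, so $\|\tilde A_j\|_F\le2$.

Now unfold each $\tilde A_j$, $j\ge1$, along each of its $j$ modes into a $d\times d^{j-1}$ matrix. Let $E$ be the span of all left singular vectors with singular value above $\zeta$, and let $\Pi$ be the projection onto $E$. Then $\dim E\le4k^2/\zeta^2$. Replacing $v$ by $\Pi v$ in one mode at a time changes $\langle\tilde A_j,v^{\otimes j}\rangle$ by at most $j\zeta$. For small enough $\zeta$, (8) therefore gives
$$\Big|F(rv)-\sum_{j\le k}c_j(r)\langle\tilde A_j,(\Pi v)^{\otimes j}\rangle\Big|\le0.02.$$

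Maximize this sum within $0.01$ over $r\in[0,\lambda]$ and $\Pi v$ in the unit ball of $E$, using a grid whose size does not depend on $d$. Complete $\Pi v$ to a unit vector by a component orthogonal to $E$, which is possible for large $d$. The maximum estimates $F^*$ within $0.03$, and $rv$ is a $0.05$-worst shift. All tensors have at most $n^2$ entries, so the time is polynomial. ∎

### B.7 Proof of Proposition 1

Use the label as the loss. Independent fair labels give $F^*=1/2$.

For a noisy parity, shift the log-odds of each of the $k$ relevant attributes by $\pm\log(16k)$. This shift has norm $\lambda$, and each such attribute has
$$|\mathbb E_\delta(-1)^{W_i}|=1-\frac2{16k+1}\ge1-\frac1{8k}.$$
Choose the signs so that the product of these means is negative. The product is then at most $-7/8$, so $F^*\ge\frac12+\frac12\cdot\frac45\cdot\frac78=0.85$. An estimate within $1/10$ separates the two cases. ∎
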